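\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bq}{\mathbf{q}}

\title{A Short Proof of the Validity of Asymptotically Balanced Multiple Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
A balanced multiple test runs finitely many tests at one local level, which is calibrated from an estimate of the joint distribution of the test statistics. Munko (2026) proved that such tests are asymptotically balanced, have exact asymptotic level under the global null hypothesis, and asymptotically control the family-wise error rate in the strong sense. Her theorem assumes a joint null limit with continuous marginals, pointwise consistent estimates of the joint and marginal distribution functions, and a limiting error curve that increases strictly around the relevant local levels. We give a short proof under the same assumptions, again without requiring measurability. Monotonicity traps the random critical values between two deterministic vectors, and the portmanteau theorem finishes the argument. The proof also shows that strict monotonicity is not needed for the global level or for error control in the sense of a limit superior. An example shows that balance can fail without it.

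\section{Introduction}\label{sec:intro}
When $L$ hypotheses are tested together, a common goal is to keep the family-wise error rate (FWER), the probability of at least one false rejection, below a level $\alpha$. The Bonferroni correction does so by running every test at level $\alpha/L$. This treats the hypotheses equally but ignores the dependence between the tests. Balanced procedures keep a common local level and raise it as far as an estimate of the joint distribution allows.

The construction goes back to the simultaneous confidence sets of Beran \cite{beran}. Romano and Wolf \cite{romanowolf} extended it to generalized error rates, and the common-quantile procedure of Dudoit, van der Laan and Pollard \cite{dudoit} is closely related. More recent applications to factorial designs include \cite{rmst,sattler,baumeister}. Munko \cite[Theorem~1]{munko} gave a model-free version. It allows non-measurable statistics, marginal estimates that are unrelated to the joint estimate, and limit distributions with gaps in their support. Her proof develops a multivariate P\'olya theorem and a uniform convergence theorem for quantile functions, both in outer probability.

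In this paper, we prove that theorem, with unchanged assumptions and conclusions, from one comparison (Lemma~\ref{lem:compare}). Consider the vector of limit quantiles at a fixed local level. If its limiting FWER is below $\alpha$, then with high probability the estimated critical values lie below this vector. If its limiting FWER is above $\alpha$, they lie above it. Each statement is checked by evaluating the estimated distribution functions at only two fixed vectors. After that, only tests with deterministic critical values remain.

The underlying device is classical in one dimension, where a root of a monotone random function is located from the values at two fixed points; see \cite[Lemmas~5.10 and~21.2]{vdv}. Romano and Shaikh \cite[Lemma~A.1]{romanoshaikh} bound coverage probabilities for a scalar statistic without requiring the estimated quantiles to converge. For a specific balanced wild bootstrap test, Ditzhaus, Fern\'andez and Rivera \cite{kernel} shift the local level by $\varepsilon$ and later apply the portmanteau theorem. Our contribution is to bracket the marginal quantiles and their calibration in a single step, which removes the need for any uniform convergence.

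Sections~\ref{sec:setup} and~\ref{sec:crit} recall the setting and the critical values of \cite{munko}. Section~\ref{sec:main} states the results and compares the proofs, and Section~\ref{sec:disc} concludes. Complete proofs are in Appendix~\ref{sec:proofs}.

\section{Multiple testing setup}\label{sec:setup}
Let $\mathcal P$ be a class of probability measures on $(\Omega,\mathcal A)$ and write $[L]:=\{1,\dots,L\}$. For $\ell\in[L]$, the hypothesis $\mathcal H_{0,\ell}:P\in\mathcal P_\ell$, where $\mathcal P_\ell\subset\mathcal P$, is tested with a statistic $W_{\ell,n}:\Omega\to\R$ that need not be measurable. The global null hypothesis is $\mathcal H_0:=\bigcap_{\ell\in[L]}\mathcal H_{0,\ell}$. All limits are taken as $n\to\infty$, and convergence in distribution has the meaning of \cite[Section~1.3]{vdvw}.

\begin{ass}[Null limit]\label{ass:limit}
There is a random vector $(W_1,\dots,W_L)$ with distribution function $\F$ and continuous marginal distribution functions $\F_1,\dots,\F_L$ such that, for every $\T\subset[L]$,
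\[
(W_{\ell,n})_{\ell\in\T}\xrightarrow{d}(W_\ell)_{\ell\in\T}\quad\text{under }\bigcap_{\ell\in\T}\mathcal H_{0,\ell}.
\]
\end{ass}

The limit law may depend on $P$. Probabilities that concern the limit vector are denoted by $\Pr$.

\section{Balanced critical values}\label{sec:crit}
The estimates of the limit law may use extra randomness, such as bootstrap weights, from a probability space $(\Omega',\mathcal A',P')$. We put $\PP:=P\otimes P'$ and write $\PP^*$ for its outer probability.

\begin{ass}[Estimates]\label{ass:est}
For every $n$, $F_n$ is a map from $\Omega\times\Omega'$ to the distribution functions on $\R^L$, and $F_{1,n},\dots,F_{L,n}$ are maps from $\Omega\times\Omega'$ to the distribution functions on $\R$.
\end{ass}

These maps need not be measurable, and the $F_{\ell,n}$ need not be the marginals of $F_n$. For a non-decreasing $G:\R\to[0,1]$, we use the upper quantile
\[
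G^{-1}(p):=\sup\{x\in\R\mid G(x)\le p\},\qquad \sup\emptyset:=-\infty.
\]
Distribution functions are extended to infinite arguments by limits. Inequalities between vectors are meant componentwise.

\begin{defi}[Error curves and critical values]\label{def}
For $\zeta\in\R$, let
\begin{align*}
\bc(\zeta)=(c_\ell(\zeta))_{\ell\in[L]}&:=\big(\F_\ell^{-1}(1-\zeta)\big)_{\ell\in[L]}, & \FWER(\zeta)&:=1-\F(\bc(\zeta)),\\
\bc_n(\zeta)&:=\big(F_{\ell,n}^{-1}(1-\zeta)\big)_{\ell\in[L]}, & \FWER_n(\zeta)&:=1-F_n(\bc_n(\zeta)).
\end{align*}
For $\alpha\in(0,1)$, the estimated local level and the balanced critical values are
\[
\beta_n:=\FWER_n^{-1}(\alpha)\in[0,1]\qquad\text{and}\qquad \bq_n=(q_{\ell,n})_{\ell\in[L]}:=\bc_n(\beta_n).
\]
\end{defi}

The curves $\bc$ and $\bc_n$ are non-increasing, so $\FWER$ and $\FWER_n$ are non-decreasing. The procedure rejects $\mathcal H_{0,\ell}$ when $W_{\ell,n}>q_{\ell,n}$.

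\section{Main results}\label{sec:main}
The following statement is Theorem~1 of \cite{munko}.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$ and let Assumptions~\ref{ass:limit} and~\ref{ass:est} hold. Suppose that $\FWER$ is strictly increasing on an interval $[a,b]$ with $a<\alpha/L\le\alpha<b$. Suppose also that, for every $P\in\bigcup_{\ell\in[L]}\mathcal P_\ell$,
\begin{align}
F_n(\mathbf x)&\to\F(\mathbf x)\quad\text{for all }\mathbf x\in\R^L,\label{eq:joint}\\
F_{\ell,n}(x)&\to\F_\ell(x)\quad\text{for all }x\in\R,\ \ell\in[L],\label{eq:marg}
\end{align}
in outer $\PP$-probability. Then the following limits exist and satisfy
\begin{align}
&\lim_{n\to\infty}\PP^*(\exists\ell\in\T:\ W_{\ell,n}>q_{\ell,n})\le\alpha &&\text{under }\textstyle\bigcap_{\ell\in\T}\mathcal H_{0,\ell},\text{ for all }\T\subset[L],\label{eq:strong}\\
&\lim_{n\to\infty}\PP^*(\exists\ell\in[L]:\ W_{\ell,n}>q_{\ell,n})=\alpha &&\text{under }\mathcal H_0,\label{eq:exact}\\
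&\lim_{n\to\infty}\PP^*(W_{\ell,n}>q_{\ell,n})=\FWER^{-1}(\alpha) &&\text{under }\mathcal H_{0,\ell},\text{ for all }\ell\in[L].\label{eq:balance}
\end{align}
\end{theorem}

The three conclusions are strong error control, exact global level and balance, respectively.

\begin{rem}[Comparison to earlier proofs]
The proof in \cite{munko} has four stages.
\begin{enumerate}
\item A bracketing argument makes \eqref{eq:joint} and \eqref{eq:marg} uniform (Lemma~3 there).
\item The curve $\FWER_n$ is shown to converge uniformly.
\item A uniform convergence theorem for quantile functions (Lemma~4 there), applied to the right-continuous version of $\FWER_n$, gives the convergence of $\beta_n$.
\item The statistics are transformed by the left-continuous versions of the $F_{\ell,n}$. Slutsky's theorem, the continuous mapping theorem and a Lipschitz approximation then give the limits.
\end{enumerate}
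Our proof replaces the first three stages by Lemma~\ref{lem:compare} and the fourth by two inclusions of events. It never transforms the statistics, and the only limit theorem it uses is the portmanteau theorem.

The arguments in \cite{sattler,baumeister} rest on the convergence in probability of the critical values, obtained from lemmas in the supplement of \cite{rmst}. This route does not cover Theorem~\ref{thm:main}, because $q_{\ell,n}$ need not converge when $\F_\ell$ has a flat piece. Our bounds on $\bq_n$ may likewise stay far apart. Only their rejection probabilities have to be close.
\end{rem}

Strict monotonicity enters our proof only to make the solution of $\FWER(\zeta)=\alpha$ unique. The same argument therefore yields the following supplement.

\begin{theorem}\label{thm:flat}
Let all assumptions of Theorem~\ref{thm:main} hold except the strict monotonicity of $\FWER$. Then \eqref{eq:exact} holds, and \eqref{eq:strong} holds with $\limsup$ in place of $\lim$.
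\end{theorem}

Balance, in contrast, can fail in this situation.

\begin{ex}
Let $L=2$, let both hypotheses be true, and let $V_1$ be uniform on $(0,1)$. Define a second uniform variable by
\[
V_2:=\begin{cases}V_1+\alpha/2,&V_1<\alpha/2,\\ V_1-\alpha/2,&\alpha/2\le V_1<\alpha,\\ V_1,&V_1\ge\alpha.\end{cases}
\]
Put $W_{\ell,n}:=W_\ell:=1-V_\ell$ and $F_{\ell,n}:=\F_\ell$. For $\zeta\in(0,1)$, we have $\FWER(\zeta)=\Pr(\min\{V_1,V_2\}<\zeta)$. This equals $2\zeta$ on $(0,\alpha/2]$, $\alpha$ on $[\alpha/2,\alpha]$, and $\zeta$ on $[\alpha,1)$. Now take
\[
F_n(\mathbf x):=\begin{cases}(1-n^{-1})\F(\mathbf x)+n^{-1}\F_1(x_1)\F_2(x_2),&V_1<\alpha/2,\\ \F(\mathbf x),&V_1\ge\alpha/2,\end{cases}
\]
so that \eqref{eq:joint} and \eqref{eq:marg} hold. If $V_1\ge\alpha/2$, then $\beta_n=\alpha$. Otherwise,
\[
\FWER_n(\zeta)=(1-n^{-1})\FWER(\zeta)+n^{-1}\big(1-(1-\zeta)^2\big)
\]
is strictly increasing on $(0,1)$, and $\beta_n=\gamma:=1-\sqrt{1-\alpha}\in(\alpha/2,\alpha)$. Test $\ell$ rejects when $V_\ell<\beta_n$. Hence, for every $n$, the first test rejects with probability $\alpha$ and the second with probability $(\gamma-\alpha/2)+\alpha/2=\gamma<\alpha$.
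\end{ex}

\section{Discussion}\label{sec:disc}
Under the assumptions of Theorem~\ref{thm:main}, the validity of balanced tests is a consequence of the order structure of their critical values. Non-measurability causes almost no extra work, since the argument compares events by inclusion and outer probability is monotone and subadditive.

Verifying \eqref{eq:joint} and \eqref{eq:marg} for a particular estimate is a separate task, which \cite{munko} carries out for consistent resampling schemes. Our proof also uses that $L$ is fixed and finite, so it does not cover the infinite families considered in \cite{beran}.

\begin{thebibliography}{99}
\bibitem{baumeister} M.~Baumeister, K.~E. Thiel, L.~Matits, G.~Zimmermann, M.~Pauly, and P.~Sattler. Multivariate and multiple contrast testing in general covariate-adjusted factorial designs. arXiv:2506.15292, 2025.
\bibitem{beran} R.~Beran. Balanced simultaneous confidence sets. \emph{Journal of the American Statistical Association}, 83:679--686, 1988.
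\bibitem{kernel} M.~Ditzhaus, T.~Fern\'andez, and N.~Rivera. A multiple kernel testing procedure for non-proportional hazards in factorial designs. arXiv:2206.07239, 2022.
\bibitem{dudoit} S.~Dudoit, M.~J. van der Laan, and K.~S. Pollard. Multiple testing. Part I. Single-step procedures for control of general type I error rates. \emph{Statistical Applications in Genetics and Molecular Biology}, 3(1), 2004.
\bibitem{munko} M.~Munko. General methodology for asymptotically balanced multiple tests. arXiv preprint, November 2026.
\bibitem{rmst} M.~Munko, M.~Ditzhaus, D.~Dobler, and J.~Genuneit. RMST-based multiple contrast tests in general factorial designs. \emph{Statistics in Medicine}, 43:1849--1866, 2024.
\bibitem{romanoshaikh} J.~P. Romano and A.~M. Shaikh. On the uniform asymptotic validity of subsampling and the bootstrap. \emph{The Annals of Statistics}, 40:2798--2822, 2012.
\bibitem{romanowolf} J.~P. Romano and M.~Wolf. Balanced control of generalized error rates. \emph{The Annals of Statistics}, 38:598--633, 2010.
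\bibitem{sattler} P.~Sattler, M.~Pauly, and M.~Munko. Quadratic form based multiple contrast tests for comparison of group means. arXiv:2411.10121, 2024.
\bibitem{vdv} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{vdvw} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, second edition, 2023.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}
The case $\T=\emptyset$ is trivial. We therefore fix a non-empty $\T\subset[L]$ and $P\in\bigcap_{\ell\in\T}\mathcal P_\ell$, so that \eqref{eq:joint} and \eqref{eq:marg} apply. A statement holds \emph{with high probability} (w.h.p.) if the set on which it fails has $\PP^*$-probability tending to zero. By subadditivity, finitely many such statements hold jointly w.h.p.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}}\quad
We begin with the deterministic critical values. For $\zeta\in(0,1)$, the vector $\bc(\zeta)$ is finite, and continuity gives $\F_\ell(c_\ell(\zeta))=1-\zeta$. Put
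\[
R_\T(\zeta):=\Pr(\exists\ell\in\T:\ W_\ell>c_\ell(\zeta)).
\]
Then $R_{\{\ell\}}(\zeta)=\zeta$ and $R_\T(\zeta)\le R_{[L]}(\zeta)=\FWER(\zeta)$. The union bound yields
\begin{equation}\label{eq:union}
\zeta\le\FWER(\zeta)\le L\zeta\qquad\text{and}\qquad 0\le R_\T(t)-R_\T(s)\le L(t-s)\quad\text{for }0<s<t<1.
\end{equation}
The second bound holds for every index set, so both $R_\T$ and $\FWER$ are continuous on $(0,1)$.

The portmanteau theorem \cite[Theorem~1.3.4]{vdvw} states that $X_n\xrightarrow{d}X$ implies $P^*(X_n\in B)\to\Pr(X\in B)$ for every Borel set $B$ with $\Pr(X\in\partial B)=0$. Since no $W_\ell$ has an atom, Assumption~\ref{ass:limit} gives\footnote{Passing to the product space changes nothing, because $\PP^*(A\times\Omega')=P^*(A)$ for $A\subset\Omega$. The inequality ``$\le$'' is clear. For ``$\ge$'', every $\omega'$-section of a measurable cover of $A\times\Omega'$ is a measurable cover of $A$, and Fubini's theorem applies.}
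\begin{equation}\label{eq:port}
\PP^*(\exists\ell\in\T:\ W_{\ell,n}>c_\ell(\zeta))\to R_\T(\zeta)\qquad\text{for every }\zeta\in(0,1).
\end{equation}

The next lemma compares $\bq_n$ with these deterministic critical values. It does not use strict monotonicity.

\begin{lem}\label{lem:compare}
Let Assumptions~\ref{ass:limit} and~\ref{ass:est} and conditions \eqref{eq:joint} and \eqref{eq:marg} hold, and let $\zeta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\FWER(\zeta)<\alpha$, then $\bq_n\le\bc(\zeta)$ w.h.p.
\item[(b)] If $\FWER(\zeta)>\alpha$, then $\bq_n\ge\bc(\zeta)$ w.h.p.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $0<s<t<1$. By \eqref{eq:marg}, w.h.p.\ we have $F_{\ell,n}(c_\ell(s))>1-t$ and $F_{\ell,n}(c_\ell(t))<1-s$ for all $\ell$. By the definition of the upper quantile, this implies
\begin{equation}\label{eq:interlace}
\bc_n(t)\le\bc(s)\quad\text{and}\quad\bc(t)\le\bc_n(s)\qquad\text{w.h.p.}
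\end{equation}

(a) By continuity, choose $\zeta<\eta<\theta<1$ with $\FWER(\theta)<\alpha$. By \eqref{eq:interlace} and by \eqref{eq:joint} at the point $\bc(\theta)$, w.h.p.
\[
\bc(\theta)\le\bc_n(\eta)\le\bc(\zeta)\qquad\text{and hence}\qquad\FWER_n(\eta)\le1-F_n(\bc(\theta))<\alpha.
\]
Then $\beta_n\ge\eta$, so $\bq_n=\bc_n(\beta_n)\le\bc_n(\eta)\le\bc(\zeta)$.

(b) Choose $0<\theta<\eta<\zeta$ with $\FWER(\theta)>\alpha$. In the same way, w.h.p.
\[
\bc(\theta)\ge\bc_n(\eta)\ge\bc(\zeta)\qquad\text{and hence}\qquad\FWER_n(\eta)\ge1-F_n(\bc(\theta))>\alpha.
\]
As $\FWER_n$ is non-decreasing, $\beta_n\le\eta$, so $\bq_n=\bc_n(\beta_n)\ge\bc_n(\eta)\ge\bc(\zeta)$.
\end{proof}

Write $r_n:=\PP^*(\exists\ell\in\T:\ W_{\ell,n}>q_{\ell,n})$, and let $s,t\in(0,1)$ satisfy $\FWER(s)<\alpha<\FWER(t)$. By the lemma, $\bc(t)\le\bq_n\le\bc(s)$ w.h.p. On this set, a rejection with $\bc(s)$ implies one with $\bq_n$, which implies one with $\bc(t)$. Monotonicity and subadditivity of $\PP^*$, together with \eqref{eq:port}, give
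\begin{equation}\label{eq:squeeze}
R_\T(s)\le\liminf_{n\to\infty}r_n\le\limsup_{n\to\infty}r_n\le R_\T(t).
\end{equation}

By \eqref{eq:union} and the intermediate value theorem, $\FWER(\beta)=\alpha$ for some $\beta\in[\alpha/L,\alpha]\subset(a,b)$. Since $\FWER$ is non-decreasing, and strictly increasing on $[a,b]$, we have $\FWER(s)<\alpha<\FWER(t)$ whenever $s<\beta<t$. In particular, $\beta=\FWER^{-1}(\alpha)$. Letting $s\uparrow\beta$ and $t\downarrow\beta$ in \eqref{eq:squeeze}, we obtain
\[
r_n\to R_\T(\beta).
\]
This limit is at most $\FWER(\beta)=\alpha$. It equals $\alpha$ for $\T=[L]$, and it equals $\beta$ for $\T=\{\ell\}$. These are \eqref{eq:strong}, \eqref{eq:exact} and \eqref{eq:balance}.\hfill\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:flat}}\quad
Inequality \eqref{eq:squeeze} was derived without strict monotonicity. By \eqref{eq:union}, the solutions of $\FWER(\zeta)=\alpha$ form a non-empty compact interval $[\beta_-,\beta_+]\subset[\alpha/L,\alpha]$. Letting $s\uparrow\beta_-$ and $t\downarrow\beta_+$ in \eqref{eq:squeeze} gives
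\[
R_\T(\beta_-)\le\liminf_{n\to\infty}r_n\le\limsup_{n\to\infty}r_n\le R_\T(\beta_+)\le\FWER(\beta_+)=\alpha.
\]
For $\T=[L]$, the leftmost term is also $\alpha$.\hfill\qed

\end{document}
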